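# On the seed length of zero-error dispersers for generalized symbol-fixing sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Mossel and Umans prove that the VC dimension is $\Sigma_3^p$-hard to approximate by constructing a zero-error disperser, with a logarithmic seed, for sources that shatter many coordinates. We ask how far such dispersers can be improved. Fix an alphabet size $q\ge3$, and consider sources of length $n$ that shatter $(1-\tau)n$ coordinates. The Sauer–Shelah Lemma limits the output to $(R(\tau)+o(1))n$ bits for any seed of length $o(n)$, where $R(\tau)$ is the Hamming bound. We show that for every $\epsilon>0$, an output of $(R(\tau)-\epsilon)n$ bits is achievable

- with **no seed**, in polynomial time, for every constant $\tau<1/2$, and
- with a **constant seed length that does not depend on $\epsilon$**, by a probabilistic construction, for every constant $\tau$ with $1/2\le\tau<1-1/q$.

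A seed is necessary once at most half of the coordinates are shattered. The first result proves the conjecture of Ahlswede, Bassalygo and Pinsker that nonbinary codes for localized errors attain the Hamming bound at every error fraction below $1/2$.

## 1. Introduction

A generalized bit-fixing source of dimension $h$ has $h$ uniformly random bits in unknown positions, and its other bits are arbitrary functions of these. Mossel and Umans [10] met these sources in proving that the VC dimension of a circuit is $\Sigma_3^p$-hard to approximate within $2-\epsilon$. Their reduction needs a *zero-error disperser*: a function that, with the help of a short seed, takes every possible value on every such source. They obtain one by list decoding the input and letting the seed select an entry of the list. The journal version of their paper also treats alphabets of size $q$, where the critical dimension is $n/q$ rather than $n/2$.

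Let $R(\tau)=\log q-H(\tau)$, where $H$ is the $q$-ary entropy function measured in bits. For dimension $(1-\tau)n$, list decoding can give nearly $R(\tau)n$ output bits, and no disperser with a seed of length $o(n)$ does essentially better (Proposition 2.4). This route needs a seed, however. Lists of size one give rate zero as soon as $\tau\ge(q-1)/2q$, by the Plotkin bound. At any fixed $\tau$, the list size must tend to infinity as the rate approaches $R(\tau)$ [5]. Are these costs inherent in dispersing, or only in list decoding?

The seedless case has been studied under another name. Bassalygo, Gelfand and Pinsker [3] introduced codes for *localized errors*, where the encoder, but not the decoder, knows which $\tau n$ positions may be corrupted. The decoder of such a code is exactly a seedless zero-error disperser (Lemma 2.3). For $q=2$, the rate $R(\tau)$ is attainable for all $\tau<1/2$ [3], even in polynomial time [1]. For $q\ge3$, Ahlswede, Bassalygo and Pinsker [2] attained it up to a threshold $\tau_0(q)<1/2$ that tends to $1/2$ as $q$ grows. They conjectured that it is attainable for all $\tau<1/2$. The nonbinary problem differs from the binary one because $R(1/2)>0$, although nothing can be sent at $\tau=1/2$.

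In this paper we prove the conjecture, and we show that a bounded seed suffices in the rest of the range. For fixed $q\ge3$ and all large $n$, we construct zero-error dispersers with the following parameters.

- For constants $\tau<1/2$ and $\epsilon>0$: dimension $(1-\tau)n$, no seed, $(R(\tau)-\epsilon)n$ output bits, and polynomial running time (Theorem 6.1(a)).
- For every dimension $h\ge n/2+n^{24/25}$: no seed and $nR(1-h/n)-n^{24/25}$ output bits, with no claim of efficiency (Theorem 6.1(b)).
- For constants $1/2\le\tau<1-1/q$ and $\epsilon>0$: dimension $(1-\tau)n$, $(R(\tau)-\epsilon)n$ output bits, and a number of seeds depending only on $q$ and $\tau$, again with no claim of efficiency (Theorem 7.1).

Thus the optimal seedless rate jumps at dimension $n/2$. For $q=3$ it goes from $0$ to $\log3-3/2\approx0.085$ bits per symbol, within a window of width at most $n^{24/25}$. Our results concern the dispersers of [10], and leave the approximation threshold for the VC dimension unchanged.

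Section 3 removes the seed from the binary construction of [10]. This provides a low-rate channel for a short header. The difficulty is that the adversary can forge a header elsewhere in the word, and at the optimal rate there seems to be no redundancy left with which to expose it. Section 4, the main technical step, gives an encoding of short windows that has essentially optimal rate and yet can be distinguished from a special "blank" window. Sections 5 and 6 use a sparse pattern of blanks, chosen by means of a tournament, to identify the true header. In Section 7 forgeries can no longer be excluded, and the blanks serve to bound their number.

## 2. Preliminaries

Let $\Sigma=\{0,\dots,q-1\}$ and $\beta=1-1/q$. Logarithms are to base 2. The *support* of a word is its set of nonzero positions, and its *weight* is the size of its support. Put
$$H(x)=-x\log x-(1-x)\log(1-x)+x\log(q-1),\qquad R(x)=\log q-H(x).$$
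The function $R$ is strictly convex on $[0,1]$ and vanishes at $\beta$. We use the standard estimate
$$\frac{2^{LH(t/L)}}{L+1}\le\binom Lt(q-1)^t\le2^{LH(t/L)}.\tag{1}$$

**Definition 2.1.** A set $X\subseteq\Sigma^n$ *shatters* $S\subseteq[n]$ if its projection to $S$ is all of $\Sigma^S$. A *generalized symbol-fixing source of dimension $h$* is the uniform distribution on a set of $q^h$ words that shatters some set of size $h$. We identify the source with this set of words.

**Definition 2.2.** A function $f:\Sigma^n\times[D]\to\{0,1\}^k$ is a *zero-error disperser for dimension $h$* if $f(X\times[D])=\{0,1\}^k$ for every such source $X$ of dimension at least $h$. Its *degree* is $D$. It is *seedless* if $D=1$.

All dispersers below are zero-error. We write $x\sim_Ec$ if the words $x$ and $c$ agree outside the set $E$.

**Lemma 2.3.** *The function $f$ is a disperser for dimension $n-t$ if and only if, for every $y\in\{0,1\}^k$ and every $E\subseteq[n]$ with $|E|\le t$, there is a word $c(y,E)$ such that $y\in f(x,[D])$ for all $x\sim_Ec(y,E)$.*

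*Proof.* A source that shatters the complement of $E$ contains some $x\sim_Ec(y,E)$, so the condition is sufficient. Suppose it fails for $y$ and $E$. It still fails when $E$ is enlarged to size $t$. Then every assignment to the complement of $E$ has a completion $x$ with $y\notin f(x,[D])$. These completions form a source on which $f$ misses $y$. ∎

We call $c$ the *encoder* and $E$ the *error set*. For $D=1$, the condition of the lemma is the definition of a code correcting $t$ localized errors. In that case the following limits are the known ones for such codes [2, 3].

**Proposition 2.4.** *A disperser for dimension $h$, with degree $D$ and $k$ output bits, satisfies*
$$k\le nR(1-h/n)+\log(D(n+1)).$$
*If $2^k>D$, then also $D\ge\lfloor n/h\rfloor$.*

*Proof.* Let $A_y=\{x:y\in f(x,[D])\}$. Its complement shatters no set of size $h$. By the $q$-ary Sauer–Shelah Lemma [9, 11], such a set has at most $\sum_{i<h}\binom ni(q-1)^{n-i}$ elements. Hence $|A_y|\ge\binom nh(q-1)^{n-h}$. Since $\sum_y|A_y|\le Dq^n$, the first claim follows from (1).

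If $(D+1)h\le n$, take $D+1$ disjoint sets of size $h$. By Lemma 2.3 we can force a different output on each of them. This produces a word with $D+1$ outputs, which is impossible. ∎

## 3. Removing the seed in the binary case

When the code is linear, the seed in Theorem 3.1 of [10] can be removed at the cost of about half the output. The proof resembles the use of list decoding and manipulation detection against additive errors by Guruswami and Smith [8].

**Theorem 3.1.** *Let $C:\mathbb F_2^{2\kappa}\to\mathbb F_2^n$ be a linear code. Suppose an algorithm returns, for any word, a list of at most $D$ messages that includes all those whose codewords are within distance $t$. Let $d=\lceil\log D\rceil+1\le\kappa$. Then there is a seedless binary disperser for dimension $n-t$ with $\kappa-d$ output bits. It is computable in polynomial time from $C$ and one call to the algorithm.*

*Proof.* View messages as pairs of elements of $\mathbb F_{2^\kappa}$. Among the messages of the form $(a,a^3)$ in the list of $x$, choose one whose codeword is nearest to $x$. Let $f(x)$ be the first $\kappa-d$ bits of $a$, with an arbitrary value if there is no such message.

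Given $E$, let $B$ be the list of its indicator vector $1_E$, with the zero message removed. Call $a$ *bad* if $(a+a',a^3+a'^3)\in B$ for some $a'\ne a$. For $u\ne0$, the equation $a^3+(a+u)^3=v$ is quadratic in $a$. So at most $2(D-1)<2^d$ elements are bad. The encoder chooses an $a$ that begins with $y$ and is not bad, and writes $c=C(a,a^3)$.

Let $x\sim_Ec$. Then $(a,a^3)$ is in the list of $x$. Suppose $c'=C(a',a'^3)$, with $a'\ne a$, is at least as near to $x$ as $c$ is. Then at least half the support of $c+c'$ lies in $E$. Thus $c+c'$ is within distance $|E|$ of $1_E$, and $a$ is bad, a contradiction. ∎

We use the codes of Guruswami and Rudra.

**Lemma 3.2** ([7]). *Fix $\alpha>0$. For all $k$ and $\epsilon>0$ there are binary linear codes of dimension $k$ that can be constructed, and list decoded from a $1/2-\epsilon$ fraction of errors, in time $\mathrm{poly}(k/\epsilon)$. Their length can be taken to be $O(k^3/\epsilon^{3+\alpha})$, or alternatively $O(k/\epsilon^{5+\alpha})$.*

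**Corollary 3.3.** *There are polynomial-time seedless binary dispersers with the following parameters.*

*(a) For every constant $2/3<\gamma<1$ and every $k$: some length $n=\mathrm{poly}(k)$, dimension $n/2+n^\gamma$, and $k$ output bits.*

*(b) For all sufficiently small $\delta$ and all $n\ge\delta^{-8}$: dimension $(1/2+\delta)n$, and at least $\delta^8n$ output bits.*

*Proof.* For (a), we may assume $k$ is large. Use the first code with $\kappa=2k$ and $\epsilon=k^{-A}$. If $\alpha$ is small and $A$ is large, then $n^{1-\gamma}\le1/\epsilon$, that is, $\epsilon n\le n^\gamma$. The lists have size $\mathrm{poly}(k)$, so Theorem 3.1 applies.

For (b), use the second code with $\alpha=1$, $\epsilon=\delta/2$ and $\kappa=\Theta(\delta^7n)$, chosen so that its length is at most $\delta n$. Repeat it to fill $n'\ge(1-\delta)n$ positions, and ignore the rest. There are at most $(1/2-\delta)n\le(1/2-\epsilon)n'$ errors. The repeated code is list decoded by taking the union of the lists of its copies. Theorem 3.1 gives $\kappa-O(\log n)\ge\delta^8n$ bits. ∎

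Part (a) is a seedless form of Corollary 3.3 of [10]. Only part (b) is needed below.

## 4. A coding problem on short windows

From now on $q\ge3$ is fixed, and $1/\delta$ is an integer that is sufficiently large in terms of $q$. A *window* has length $L=2q\delta^{-10}$.

The construction has a parameter $\theta\in\{0,1/q\}$. Let $R_{1/q}=R$. Let $R_0$ equal $R$ on $[1/q,1]$, and let $R_0(x)=(1-2x)\log(q-1)$ for $x<1/q$. This line is the tangent to $R$ at $1/q$, so $R_0$ is convex.

**Lemma 4.1.** *There are a score $\varphi:\Sigma^L\to[0,1]$ and integers $p_t,b_t\ge0$, with $p_t\le L\log q$, such that the following hold for every $E\subseteq[L]$. Write $t=|E|$ and $e=t/L$.*

*(a) There is a* blank word *$c$ such that $\varphi(x)\ge1-e-2\delta$ for all $x\sim_Ec$.*

*(b) For every* payload *$z\in\{0,1\}^{p_t}$ there are a* data word *$c$ and a* hint *of $b_t$ bits with the following property. For all $x\sim_Ec$ we have $\varphi(x)\le\max(e,\theta)+\delta$, and $z$ can be recovered from $x$, $t$ and the hint.*

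*(c) If $e\le\beta-\delta$, then $p_t-b_t\ge(R_\theta(e)-\delta)L$.*

*(d) If $e\le\beta-\delta$ and $\theta=1/q$, then the data word has weight $g=\beta L-t$ and is zero on $E$. For fixed $t$ and $z$, the pair (data word, hint) takes at most $2^{\delta L}\binom Lg/\binom{L-t}g$ values as $E$ varies.*

*Proof.* Let $\ell=2\delta^{-2}$ and $r=2\delta^{-3}$. Partition $[L]$ into equal blocks $B_1,\dots,B_r$. The *profile* of a set is the vector $(a_1,\dots,a_r)$ of its intersection sizes with the blocks. There are at most $(L+1)^r$ profiles.

For $t\le(1-\delta)L$, put
$$s_t=\max(t,\theta L),\qquad g_t=\max(\beta L-t,\ L-s_t-t,\ \delta L).$$
We omit the subscripts when $t$ is understood. Since $s-t\le L/q$, we have
$$\delta L\le g\le L-s\le g+t\le L.$$
Let $\Lambda_t$ be the largest power of two not exceeding $\binom{L-t}g/\binom{L-s}g$, and put
$$N_t=\left\lceil2L\binom Lg\Big/\binom{L-t}g\right\rceil,\qquad M_t=3L\binom{g+t}g\Big/\binom{L-s}g\ge3L.$$

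For each profile with sum $t\le(1-\delta)L$ and each *label* $\lambda\in[\Lambda_t]$, choose $N_t$ uniformly random subsets of $[L]$ of size $g_t$. All choices are independent. We call these indexed sets *templates*. Each template is tagged with the profile and label for which it was chosen, and its *level* is $s_t$. For a fixed set $X$, the expected number of templates tagged with a given profile and contained in $X$ is at most
$$3L\binom{|X|}g\Big/\binom{L-s}g.\tag{2}$$

**Claim 4.2.** *The templates can be chosen so that:*

1. *For every $E$ with $|E|\le(1-\delta)L$ and every label $\lambda\in[\Lambda_{|E|}]$, some template $G(E,\lambda)$, tagged with $\lambda$ and the profile of $E$, is disjoint from $E$.*
2. *For every profile with sum $t\le(1-\delta)L$, every set of size $g_t+t$ contains fewer than $6M_t$ templates tagged with that profile.*
3. *Every set $X$ contains fewer than $\ell$ templates of level at most $L-|X|-\delta L$.*

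*Proof.* There are at most $4^L$ pairs $(E,\lambda)$, and item 1 fails for each with probability at most $\exp(-2L)$.

In item 2 the expected count is at most $M_t$, by (2). The Chernoff bound gives failure probability at most $2^{-6M_t}\le2^{-18L}$ for each set and profile.

In item 3 the ratio of binomial coefficients in (2) is at most $(|X|/(L-s))^g\le(1-\delta)^{\delta L}$. So the expected count, over all relevant profiles, is at most
$$\mu=3L(L+1)^r\exp(-\delta^2L)\le2^{-\delta^2L}.$$
By independence, the count reaches $\ell$ with probability at most $\mu^\ell\le4^{-L}$. A union bound over all these events proves the claim. ∎

*The score.* A template $G$ tagged with $(a_1,\dots,a_r)$ *fits* a set $Y$ if
$$G\subseteq Y\quad\text{and}\quad|(Y\setminus G)\cap B_j|\le a_j\text{ for every }j.$$
Let $L\varphi(x)$ be the least level of a template that fits the support of $x$. If none fits, let $\varphi(x)=1$.

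*Blank words.* Start with $K=\emptyset$, and repeat the following step for as long as possible. Find a template $G$ of level at most $L-|E|-2\delta L$ that fits some $Y$ with $K\subseteq Y\subseteq K\cup E$. Let $(a_1,\dots,a_r)$ be its tag. Choose a block $B_j$ with more than $a_j$ positions outside $K\cup E$, and add those positions to $K$.

During the first $\ell$ steps we have $|K|\le\ell L/r=\delta L$. Hence the number of positions outside $K\cup E$ exceeds the level of $G$, which is at least $\sum_ja_j$. So the required block exists. The added positions lie outside $G$, and therefore $G$ fits no superset of the new $K$.

If there were $\ell$ steps, the set $X=K\cup E$ after the $\ell$-th step would contain $\ell$ distinct templates of level at most $L-|X|-\delta L$. This contradicts item 3, so the process stops earlier. The word that is $1$ on $K$ and $0$ elsewhere satisfies (a).

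*Data words.* If $t>(1-\delta)L$, take $p_t=b_t=0$ and the zero word. Then (b) is trivial. Otherwise let
$$p_t=\log\Lambda_t+\lfloor g\log(q-1)\rfloor.$$
This is at most $L\log q$, since $\Lambda_t\le\binom Lg$. Interpret the payload as a label $\lambda$ followed by $g$ nonzero symbols. The data word has these symbols on $G=G(E,\lambda)$ and zeros elsewhere. Every $x$ that agrees with it outside $E$ satisfies
$$G\subseteq\operatorname{supp}(x)\subseteq G\cup E.\tag{3}$$
Thus $G$ fits the support of $x$, and $\varphi(x)\le\max(e,\theta)$.

The encoder knows $G\cup E$, so it knows every template that could be confused with $G$. Choose $3L$ independent random hash functions, each mapping the templates whose tag has sum $t$ to a range of size $\lceil12M_t\rceil$. By item 2, each function has probability at least $1/2$ of separating $G$ from all other templates inside $G\cup E$ that are tagged with the same profile. Since $4^L2^{-3L}<1$, we can fix the functions so that one of them succeeds for every pair $(E,\lambda)$.

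The hint consists of the profile of $E$, the index of a successful function, and its value on $G$. By (3), the hint and $x$ determine the template $G$. They therefore determine its label and the symbols written on it. This proves (b), with $b_t=\log M_t+O(r\log L)$.

*The rate.* By (1),
$$\frac{(q-1)^g\binom{L-t}g}{\binom{g+t}g}=\frac{\binom L{g+t}(q-1)^{g+t}}{\binom Lt(q-1)^t}\ge\frac{2^{L(H((g+t)/L)-H(e))}}{L+1}.\tag{4}$$
The logarithm of the left side differs from $p_t-b_t$ by $O(r\log L)$, which is much smaller than $\delta L$.

Suppose $e\le\beta-\delta$. Then $g+t=\beta L$, except when $\theta=0$ and $e<1/q$, in which case $g+t=L-t$. In both cases $H((g+t)/L)-H(e)=R_\theta(e)$. This proves (c).

Finally, for fixed $t$ and $z$, the data word and the hint are determined by one of at most $(L+1)^rN_t$ templates and one of $3L$ hash functions. This proves (d). ∎

We remark that reserving the symbol $0$ costs nothing in the rate. The reason is visible in (4): the words of weight exactly $\beta L$ already make up a $1/\mathrm{poly}(L)$ fraction of $\Sigma^L$.

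## 5. An encoding with a short header

This section gives the part of the encoder that is common to both main theorems. Let $m_0=\delta^{-12}$ and $d=\delta^{-3}$. We first need the following lemma, whose first item is due to Erdős [6].

**Lemma 5.1.** *There is a tournament on a finite set $\Omega$ of* types*, together with disjoint sets $W_\omega,Z_\omega\subseteq[m_0]$ of size $\delta m_0$ for each type $\omega$, such that:*

1. *For every set of at most $d$ types, some type outside it beats all its members.*
2. *For $\omega'\ne\omega$, the set $W_{\omega'}\cup Z_{\omega'}$ covers at most a $3\delta$ fraction of $W_\omega$.*
3. *For every $e:[m_0]\to[0,1]$, at most $d$ types are* skewed*. Here $\omega$ is skewed if the mean of $e$ on $W_\omega$ or on $Z_\omega$ exceeds its overall mean by more than $\delta$.*

*Proof.* A random tournament on $4^d$ vertices violates item 1 with probability at most $4^{d^2}(1-2^{-d})^{4^d-d}<1$.

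Choose the pairs $(W_\omega,Z_\omega)$ uniformly and independently. By Hoeffding's inequality, two sets belonging to different types meet in more than $(\delta^2+\delta^4)m_0$ points with probability at most $\exp(-2\delta^{-5})$. There are at most $4\cdot16^d$ such pairs, so we may assume this never happens. Item 2 follows.

Suppose $j\ge1$ types are skewed, with witnessing sets $A_1,\dots,A_j$. Let $F=\sum_i(1_{A_i}-\delta)$. Averaging over $[m_0]$, we have
$$\mathbb E[(e-\tfrac12)F]>j\delta^2,\qquad\mathbb E[F^2]\le j\delta+j^2\delta^4.$$
The Cauchy–Schwarz inequality gives $4j^2\delta^4<j\delta+j^2\delta^4$, so $j<d$. ∎

Fix $\tau$ with $\delta\le\tau<\beta$. Put $\eta=\delta\log(q/\delta)$, and assume $R(\tau)>6\eta$. We take $n$ to be a multiple of $m_0L$, allow error sets of size up to $(\tau+\delta)n$, and encode
$$k=\lfloor(R(\tau)-5\eta)n\rfloor$$
bits. This suffices for an arbitrary length $n\ge\delta^{-24}$: after discarding fewer than $m_0L$ positions, we still tolerate $\tau n$ errors and encode at least $(R(\tau)-6\eta)n$ bits.

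*The layout.* Divide the word into $m=n/L$ windows, and group these into $m_0$ equal *segments* of consecutive windows. We regard $W_\omega$ and $Z_\omega$ as unions of segments. Given $E$, let $t_u=e_uL$ be the number of its elements in window $u$. Apply item 3 to the segment averages of $e_u$.

The encoder chooses a type $\omega=\omega(E)$ that is not skewed and beats every skewed type. Note that
$$\text{if }\omega'\text{ is not skewed, then }e_u\text{ has mean at most }\tau+2\delta\text{ on }W_{\omega'}\text{ and on }Z_{\omega'}.\tag{5}$$
The set $W_\omega$ is reserved for blanks, and $Z_\omega$ for the header. All other windows are *data windows*.

*The quotas.* Apply Lemma 4.1 with $\theta=0$ if $1/q\le\tau<1/2$, and with $\theta=1/q$ otherwise. Let $T$ be the tangent line to $R$ at $\tau$. It is also tangent to the convex function $R_\theta$, so $T\le R_\theta$. Its slope is negative, with absolute value at most $\log(q/\delta)$. Define
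$$k_t=\max\big(0,\lfloor L(T(t/L)-\eta)\rfloor\big).$$
Call a data window $u$ *active* if $k_{t_u}>0$. We have $T(\beta-\delta)\le T(\beta)+\eta\le\eta$, so every active window has $e_u<\beta-\delta$. By Lemma 4.1(c), it satisfies $b_{t_u}+k_{t_u}\le p_{t_u}$.

For all $t$ we have $k_t\ge L(T(t/L)-2\eta)$ and $T(t/L)\le\log q$. Since $T$ is affine and decreasing,
$$\sum_{u\text{ a data window}}k_{t_u}\ge\big(T(\tau+\delta)-2\eta-2\delta\log q\big)n\ge k.$$

*The data.* We store the hint for each window in the payloads of earlier windows. Passing information about the error set from block to block is a familiar device in coding for localized errors; see [1, 2].

Let $P=\lceil L\log q\rceil$. Pad the message $y$ with zeros to length $P+\sum k_{t_u}$, the sum being over data windows, and put it on a stack. Process the active windows from last to first. At a window with $t$ error positions:

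1. Pop $b_t+k_t$ bits, and pad them with zeros to form a payload.
2. Write the data word for this payload.
3. Push its hint.

Each step pops at most $P$ bits and lowers the stack by $k_t$. The stack therefore never has fewer than $P$ bits between steps, and it ends with exactly $P$. In each inactive data window, write the data word for the zero payload and discard the hint.

The *header* consists of the numbers $t_1,\dots,t_m$ and the final stack. Its length is
$$m\lceil\log(L+1)\rceil+P\le\delta^9n.$$

**Claim 5.2.** *Suppose $x$ agrees with the encoding on the data windows, outside $E$. Then $y$ can be recovered from $x$, $\omega$ and the header.*

*Proof.* Reverse the process. At each active window, from first to last, pop the hint, recover the payload by Lemma 4.1(b), and push its first $b_t+k_t$ bits. ∎

## 6. No seed above dimension $n/2$

**Theorem 6.1.** *Fix $q\ge3$.*

*(a) For all constants $0<\tau<1/2$ and $\epsilon>0$, and all large $n$, there is a seedless disperser for dimension $(1-\tau)n$ with at least $(R(\tau)-\epsilon)n$ output bits. Both the disperser and its encoder run in polynomial time.*

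*(b) For all large $n$ and every integer $h$ with $n/2+n^{24/25}\le h\le n$, there is a seedless disperser for dimension $h$ with at least $nR(1-h/n)-n^{24/25}$ output bits.*

*Proof.* Assume $\delta\le\tau\le1/2-6\delta$, and complete the encoder of Section 5 as follows. In each window of $W_\omega$, write the blank word. On $Z_\omega$, write the header with the binary encoder of Corollary 3.3(b); the decoder will read every nonzero symbol there as $1$. This is possible because $Z_\omega$ has $\delta n$ positions, and by (5) its error fraction is at most $1/2-\delta$.

Let $x\sim_Ec(y,E)$. Call a type $\omega'$ *lit* if the mean score of the windows of $x$ in $W_{\omega'}$ is at least $1-\tau-4\delta$.

**Claim 6.2.** *The type $\omega(E)$ is lit, and every other lit type is skewed.*

*Proof.* The first assertion follows from Lemma 4.1(a) and (5). Now let $\omega'\ne\omega(E)$ be a type that is not skewed. By item 2 of Lemma 5.1, all but a $3\delta$ fraction of the windows in $W_{\omega'}$ are data windows. A data window has score at most
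$$\max(e_u,\theta)+\delta\le\theta+(1-\theta)e_u+\delta.$$
By (5), the mean score on $W_{\omega'}$ is at most $\theta+(1-\theta)\tau+6\delta$. Hence $\omega'$ is not lit, provided that
$$1-\theta-(2-\theta)\tau>10\delta.$$
If $\theta=0$, the left side is at least $12\delta$. If $\theta=1/q$, then $\tau<1/q$, and the left side exceeds $1-3/q+1/q^2\ge1/9$. ∎

Since $\omega(E)$ beats every skewed type, it is the unique lit type that beats all other lit types. The disperser finds this type, decodes the header from $Z_\omega$, and recovers $y$ by Claim 5.2. On inputs where some step fails, it outputs zero. By Lemma 2.3, this is a seedless disperser for dimension $(1-\tau)n$. For all $n\ge\delta^{-24}$ it has at least $(R(\tau)-6\eta)n$ output bits.

For (a), take $\delta$ to be a small constant. The objects in Lemmas 4.1 and 5.1 and the quotas are then finite tables, and every step takes polynomial time.

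For (b), take $\delta=1/\lfloor n^{1/24}\rfloor$ and $\tau=\max(\delta,1-h/n)$. For large $n$ we have $\tau\le1/2-6\delta$. The output falls short of $nR(1-h/n)$ by at most $(6\eta+H(\delta))n=O(n^{23/24}\log n)$, which is less than $n^{24/25}$. ∎

By Lemma 2.3, part (a) is the conjecture of [2]. We note that the pattern of blanks plays the role of a low-weight binary code for localized errors, of the kind studied in [4], with scores in place of bits.

## 7. A constant seed above dimension $n/q$

**Theorem 7.1.** *Fix $q\ge3$ and $1/2\le\tau<1-1/q$. There is a constant $D=D(q,\tau)$ such that, for every $\epsilon>0$ and all large $n$, there is a disperser of degree $D$ for dimension $(1-\tau)n$ with at least $(R(\tau)-\epsilon)n$ output bits.*

We show that a region with too many zeros can pass as data for only boundedly many types. The next lemma provides the exponent. With $T$ the tangent to $R$ at $\tau$, and $a_+=\max(a,0)$, define on $[0,1]^2$
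$$\psi(e,\nu)=\min\big\{T(e)_+,\ R(e)-T(e)+(\beta-e)_+(\beta-\nu)_+\big\}.$$

**Lemma 7.2.** *There is $\xi=\xi(q,\tau)>0$ such that every probability distribution on $[0,1]^2$ with $\mathbb E[e]\le\tau+\xi$ and $\mathbb E[\nu]\le\tau+\xi$ has $\mathbb E[\psi]\ge\xi$.*

*Proof.* The function $\psi$ is continuous and nonnegative. If the lemma fails, compactness gives a distribution with both means at most $\tau$ and with $\psi=0$ almost surely.

Wherever $\psi=0$, there are two possibilities. Either $T(e)\le0$, which implies $e>\tau$; or, by strict convexity, $e=\tau$ and $\nu\ge\beta$. Since $\mathbb E[e]\le\tau$, the second possibility holds almost surely. This contradicts $\mathbb E[\nu]\le\tau<\beta$. ∎

*Proof of Theorem 7.1.* Take $\delta$ small in terms of $q$, $\tau$ and $\epsilon$, and then take $n$ large. Here $\theta=1/q$. We complete the encoder of Section 5 in three steps.

*Blanks.* Write zeros on $W_\omega$.

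*Header.* Let $\tau_1=(\tau+\beta)/2$ and $D_1=\lceil2\log q/R(\tau_1)\rceil$. Assign an independent random word of length $\delta n$ to each possible header. There are at most $2^{R(\tau_1)\delta n/2}$ headers, and a Hamming ball of relative radius $\tau_1$ has density at most $2^{-R(\tau_1)\delta n}$. So some such ball contains the words of more than $D_1$ headers with probability at most
$$q^{\delta n}2^{-(D_1+1)R(\tau_1)\delta n/2}<1.$$
Fix an assignment for which this does not happen, and write the word of the header on $Z_\omega$.

*Scrambling.* Consider the group acting on $\Sigma^L$ by permuting the positions and, separately at each position, the nonzero symbols. It is transitive on the words of each weight. For every type $\omega$ and window $u$, choose an independent uniform element $\pi_{\omega,u}$ of this group. In a data window, the encoder applies Lemma 4.1 to the image of the error set under $\pi_{\omega,u}$, and writes the preimage of the resulting data word. Claim 5.2 still holds, since the decoder can apply $\pi_{\omega,u}$ first.

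We will show that for a suitable choice of the $\pi_{\omega,u}$, every $x$ satisfies $x\sim_Ec(y,E)$ for only boundedly many messages $y$, as $E$ ranges over the allowed error sets.

Call a word $v$ on $W_\omega$ *light* if its weight is at most $(\tau+2\delta)\delta n$. For $\omega'\ne\omega$, call $v$ *plausible for $\omega'$* if it is the restriction of some $x\sim_Ec(y,E)$ such that $\omega(E)=\omega'$ and $\omega$ is not skewed for $E$. This event depends only on the maps $\pi_{\omega',u}$.

**Claim 7.3.** *A fixed light word $v$ on $W_\omega$ is plausible for $\omega'$ with probability at most $2^{-\xi\delta n/2}$.*

*Proof.* Let $\nu_uL$ be the weight of $v$ in window $u$. Consider a witness $(x,y,E)$ to plausibility. For $u$ in $W_\omega$, let $t_u=e_uL$ be the number of error positions if $u$ is a data window, and let $t_u=L$ otherwise. Note that $k_L=0$. By (5) and Lemma 5.1, the mean of $e_u$ on $W_\omega$ is at most $\tau+5\delta$. Lemma 7.2 gives
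$$\sum_{u\in W_\omega}L\psi(e_u,\nu_u)\ge\xi\delta n.\tag{6}$$
Also $\nu_u\le\beta$ in every active window, by Lemma 4.1(d). Fix one of the at most $(L+1)^{\delta m}$ sequences $(t_u)$ that have these two properties.

We count the possible sequences of unscrambled data words in the active windows of $W_\omega$. Within one segment, the encoder reads only the top $P+\sum k_{t_u}$ bits of the stack it had on entering, the sum being over that segment. At each step, Lemma 4.1(d) bounds the number of choices of data word and hint. So all possible sequences lie in a set that does not depend on the scrambling and has size at most
$$2^{m_0P}\prod_{u\text{ active}}2^{k_{t_u}+\delta L}\binom L{g_u}\Big/\binom{L-t_u}{g_u},\qquad g_u=\beta L-t_u.$$

For a given sequence to occur, the scrambled window $\pi_{\omega',u}(v_u)$ must agree with the $u$-th data word on the support of that word. These events are independent, with probabilities
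$$\binom{\nu_uL}{g_u}\Big/\left(\binom L{g_u}(q-1)^{g_u}\right).$$
Dropping subscripts, an active window therefore contributes to the union bound the factor
$$2^{k_t+\delta L}\cdot\frac{\binom{\nu L}g}{\binom{\beta L}g}\cdot\frac{\binom{\beta L}g}{(q-1)^g\binom{L-t}g}.$$
Here $k_t\le LT(e)$. The middle factor is at most $(\nu/\beta)^g\le2^{-(\beta-\nu)(\beta-e)L}$. The last factor is at most $(L+1)2^{-LR(e)}$, by (4). So the product is at most
$$(L+1)\,2^{-L(\psi(e,\nu)-2\eta)}.$$
Every other window contributes the factor $1$. This obeys the same bound, because $k_t=0$ implies $\psi(e,\nu)\le T(e)_+\le2\eta$.

Summing over the sequences $(t_u)$ and using (6), the probability is at most
$$2^{m_0P}(L+1)^{2\delta m}\,2^{-(\xi-2\eta)\delta n}\le2^{-\xi\delta n/2}$$
for $\delta$ small and $n$ large. ∎

Let $D_0=\lceil4\log q/\xi\rceil$. Different types are scrambled independently. So the probability that some light word on some $W_\omega$ is plausible for $D_0$ other types is at most
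$$|\Omega|^{D_0+1}\,q^{\delta n}\,2^{-D_0\xi\delta n/2}\le|\Omega|^{D_0+1}q^{-\delta n}<1.$$
Fix a scrambling for which this does not happen.

For a word $x$, let $\Omega(x)$ be the set of types $\omega(E)$ over all pairs $(y,E)$ with $x\sim_Ec(y,E)$.

**Claim 7.4.** *Every $x$ has $|\Omega(x)|\le2D_0$.*

*Proof.* Otherwise some $\omega\in\Omega(x)$ beats at least $D_0$ other members of $\Omega(x)$. The restriction $v$ of $x$ to $W_\omega$ is light, by (5) and because an encoder of type $\omega$ writes zeros there.

Let $\omega'$ be one of the beaten members, with witness $(y,E)$. Since $\omega'$ beats every type that is skewed for $E$, the type $\omega$ is not skewed for $E$. Hence $v$ is plausible for $\omega'$. This holds for $D_0$ types, contrary to the choice of scrambling. ∎

By (5), and since $\tau+2\delta\le\tau_1$, each type in $\Omega(x)$ is consistent with at most $D_1$ headers. By Claim 5.2, a type and a header determine the message. So $x$ is consistent with at most $D=2D_0D_1$ messages, and $D$ depends only on $q$ and $\tau$.

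Let $f(x,1),\dots,f(x,D)$ include all these messages. By Lemma 2.3, $f$ is a disperser for dimension $(1-\tau)n$. It has at least $(R(\tau)-6\eta)n\ge(R(\tau)-\epsilon)n$ output bits. ∎

We have not determined the least possible $D$ in Theorem 7.1. Proposition 2.4 gives $D\ge\lfloor n/h\rfloor$ for dimension $h$, and Theorem 6.1 shows that this bound is attained when $h/n$ is a constant above $1/2$.

## References

[1] R. Ahlswede, L. A. Bassalygo and M. S. Pinsker. Asymptotically optimal binary codes of polynomial complexity correcting localized errors. *Problemy Peredachi Informatsii*, 31(2):76–83, 1995.

[2] R. Ahlswede, L. A. Bassalygo and M. S. Pinsker. On the Hamming bound for nonbinary localized-error-correcting codes. *Problems of Information Transmission*, 35(2):117–124, 1999.

[3] L. A. Bassalygo, S. I. Gelfand and M. S. Pinsker. Coding for channels with localized errors. In *Proc. 4th Soviet–Swedish Workshop on Information Theory*, 1989.

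[4] L. A. Bassalygo and M. S. Pinsker. Binary constant-weight codes correcting localized errors. *Problemy Peredachi Informatsii*, 28(4):103–105, 1992.

[5] V. M. Blinovsky. Code bounds for multiple packings over a nonbinary finite alphabet. *Problems of Information Transmission*, 41(1), 2005.

[6] P. Erdős. On a problem in graph theory. *Mathematical Gazette*, 47, 1963.

[7] V. Guruswami and A. Rudra. Soft decoding, dual BCH codes, and better list-decodable ε-biased codes. ECCC Report TR08-036, 2008.

[8] V. Guruswami and A. Smith. Optimal rate code constructions for computationally simple channels. *Journal of the ACM*, 63(4), 2016.

[9] M. G. Karpovsky and V. D. Milman. Coordinate density of sets of vectors. *Discrete Mathematics*, 24, 1978.

[10] E. Mossel and C. Umans. On the complexity of approximating the VC dimension. In *Proc. 16th IEEE Conference on Computational Complexity*, 2001. Journal version in *Journal of Computer and System Sciences*, 65(4), 2002. Statement numbers refer to the conference version.

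[11] J. M. Steele. Existence of submatrices with all possible columns. *Journal of Combinatorial Theory, Series A*, 24, 1978.
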